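\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\rff}{\mathrm{rFF}}
\newcommand{\nrm}{\Pi_{\mathrm{norm}}}

\title{Set Transformers in Offline MARL:\\ A Short Proof of Provable Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pessimistic offline Multi-Agent Reinforcement Learning (MARL) with set transformers has a suboptimality bound that is independent of the number of agents in the model-free case and logarithmic in it in the model-based case. Zhang, Liu, Wang, Tan, Yang and Wang established this through three PAC-Bayesian arguments, a calculus of mixed matrix norms, and an information-theoretic analysis of the Maximum Likelihood Estimate (MLE). We give a short proof of both bounds and of the generalization bound behind them, for the same algorithms and function classes. The two cases share one grid on the weights, one concentration lemma and one pessimism lemma. The MLE needs only the Gaussian tail bound. All constants are explicit, and the model-based bound improves by a factor of the effective horizon. We also give a short proof of their separation between deep sets and self-attention.
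\end{abstract}

\section{Introduction}

In cooperative MARL, the joint state-action space is exponentially large in the number $N$ of agents. Zhang et al.~\cite{Z} showed that offline learning with set transformers does not pay for this size. Their main result is a pair of suboptimality bounds from $n$ samples. For a network of depth $L$, width $m$ and input dimension $d$, the network's contribution to both bounds is $\sqrt{mL^2d^2/n}$ up to logarithms. The number $N$ is absent from the model-free bound and enters the model-based bound as $\sqrt{\log N}$.

A proof has three tasks. (i) It must bound the complexity of the transformer uniformly in $N$. (ii) It must show that the confidence regions contain a good candidate, and that all their members are accurate under the sampling distribution. (iii) It must turn this accuracy into a bound on the suboptimality gap. We treat the tasks in turn.

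First, we measure all perturbations entry by entry. Agents interact only through weighted averages, so a layer magnifies an entrywise error by a factor that does not involve $N$. Only the logarithm of this factor matters. A crude estimate and one uniform grid therefore serve every choice of norms and both architectures (Proposition~\ref{prop:cells}).

Second, one union bound controls both the Bellman loss and the squared total variation (Lemma~\ref{lem:conc}). The model-based region is defined on the observed inputs, where the MLE is a nearest point to a Gaussian vector. This shows directly that the region contains the true model (Proposition~\ref{prop:mle}).

Finally, we regard each candidate model as a candidate action-value function. One telescoping inequality then finishes both proofs (Lemma~\ref{lem:pess}).

Theorems~\ref{thm:approx}--\ref{thm:mb} correspond, in order, to the four theorems in the main text of \cite{Z}, and our proofs replace their Appendices F--M. No result of \cite{Z} is used. Their model-free theorem relies on two conventions that appear in its proof but not in its statement. We make them explicit, and Appendix~\ref{app:ex} shows that the statement is false if either is dropped.

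\medskip\noindent\textbf{Technical Novelties.}
We know of no other written proof of these suboptimality bounds. The shortest route we can assemble from the literature combines a covering bound for transformers with the Bernstein-based lemmas of \cite{Xie,Cheng} and, separately, with the likelihood analysis of \cite{US}. The last step needs further work. In \cite{US}, the general theorem for total variation regions concerns finite classes, and the bracketing theorem concerns a different region.

Our main departure from that route, and from \cite{Z}, is the order of the model-based argument. They bound the population error of the MLE, transfer it to the sample, and then transfer back to the population. We start on the sample and transfer once. Hellinger-type inequalities, brackets and perturbations of likelihood ratios all disappear, and what remains is covered by the lemmas of the model-free proof. That proof keeps the classical outline of a cover and a union bound. It needs no priors or posteriors, no layer-dependent radii, no matrix norm inequalities and no optimistic value function, and $\exp(u)\le1+u+u^2$ takes the place of Bernstein's inequality.

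\medskip\noindent\textbf{More Related Work.}
The individual devices are known. Norm-based covers of transformers are due to Edelman et al.~\cite{Edel}, who also use the stability of softmax from $\ell_\infty$ to $\ell_1$. Trauger and Tewari~\cite{TT} removed their dependence on the sequence length. Parameter-space covers for transformers with bounded weights appear in \cite{TS,KDS,FHP,SK}, and Proposition~\ref{prop:cells} is a result of this kind. Our multiplicative comparison of softmax weights is the one used for the exponential mechanism \cite{MT}. Fast rates from a second-moment condition on the excess squared loss are classical \cite{LBW}, and \cite{Z} uses the same condition.

The two algorithms originate in \cite{Xie} and \cite{US}. Lemma~\ref{lem:pess} is the standard pessimism argument \cite{US,JX} with the telescoping identity of \cite{XJ}, and the passage from models to value functions appears in \cite{CJ}. The basic inequality for least squares is textbook material \cite{vdG}, and \cite{RV} uses least-squares confidence sets on the observed inputs. Our proof of Theorem~\ref{thm:approx} counts linear pieces, as \cite{Tel,Yar,Z} do, and differs from \cite{Z} in the choice of line. A separation for analytic activations is given in \cite{ZB}.

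\section{Preliminaries}

\noindent\textbf{Notation.}
We write $\|A\|_{\max}$ for the largest absolute entry of $A$, and $\|h\|_\mu^2=\E_\mu[h^2]$. The sample average is $\E_n$. Total variation is $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. For a policy class $\Pi$, let $\cN_\Pi$ be its $1/n$-covering number in the metric $d_\infty(\pi,\pi')=2\sup_S\TV(\pi(\cdot|S),\pi'(\cdot|S))$. The diameter of a set of real functions is taken in the supremum norm. Throughout, $\delta\in(0,1)$, and logarithms inside $O(\cdot)$ are read as at least $1$.

\medskip\noindent\textbf{Attention Mechanism and Transformers.}
Fix conjugate exponents $p,q\ge1$. Let $\SM$ be the row-wise softmax, and let $\nrm$ project each row onto the unit $\ell_p$-ball. The projection may be radial, $x\mapsto x/\max\{1,\|x\|_p\}$, or Euclidean. The first is $2$-Lipschitz in $\ell_p$ and the second is $1$-Lipschitz in $\ell_2$, so both are $2d$-Lipschitz in $\|\cdot\|_{\max}$.

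On input $X\in\R^{N\times d}$, the network of \cite{Z} computes $G^{0}=\nrm(X)$ and $G^{l}=\nrm(\Phi_l(G^{l-1}))$ for $l=1,\dots,L$, where
\[
\Phi_l(G)=\SM(GW_{QK}G^\top)\,GW_V+\rff(G),\qquad
\rff(G)_{ik}=\sum_{j=1}^m a_{kj}\relu(G_{i,:}\,b_{kj}).
\]
Each layer has its own weights $W_{QK},W_V\in\R^{d\times d}$, $a_{kj}\in\R$ and $b_{kj}\in\R^d$. Together with a read-out vector $w\in\R^d$ they form the parameter $\theta$, subject to
\[
|a_{kj}|<B_a,\quad \|b_{kj}\|_q<B_b,\quad \|W_{QK}^\top\|_{p,q}<B_{QK},\quad \|W_V^\top\|_{p,q}<B_V,\quad \|w\|_q<B_w.
\]
Here $\|\cdot\|_{p,q}$ is the $\ell_q$-norm of the $\ell_p$-norms of the columns, and all five bounds exceed $1$. The value class $\cF$ and the model class $\cM$ consist, respectively, of the functions
\[
f_\theta(X)=\mathrm{clip}_{[-V,V]}\big(N^{-1}\mathbf 1^\top G^{L}w\big)
\qquad\text{and}\qquad F_\theta(X)=\Phi_L(G^{L-1}).
\]
For $\cM$ one takes $p=q=2$ and keeps the output columns that correspond to the state. Put
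\[
\tilde B=B_aB_bB_{QK}B_V,\qquad \bar B=\tilde BB_w,\qquad K=2md\tilde B,\qquad D=45mL^2d^2.
\]

\noindent\textbf{Offline Cooperative MARL.}
A joint state $S$ and a joint action $A$ form a matrix $X=[S,A]\in\R^{N\times d}$ with one row per agent. The transition kernel is $P^*$, the discount factor is $\gamma\in(0,1)$, and the initial state is $S_0$. The reward satisfies $|r|\le R_{\max}$, and $V=R_{\max}/(1-\gamma)$. For a kernel $P$, let $Q_P^\pi$ be the action-value function of $\pi$. We write
\[
f(S,\pi)=\E_{A\sim\pi(\cdot|S)}f(S,A),\qquad
\cT^\pi f(X)=r(X)+\gamma\,\E_{S'\sim P^*(\cdot|X)}f(S',\pi).
\]
The value of $\pi$ is $J(\pi)=Q^\pi_{P^*}(S_0,\pi)$, and $\pi^*$ maximizes $J$ over $\Pi$. The visitation measure is $d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(X_t)$, under $\pi$ and $P^*$.

The data are $n$ independent tuples $(X_i,r(X_i),S_i')$ with $X_i\sim\nu$ and $S_i'\sim P^*(\cdot|X_i)$. As in \cite{Z}, the optimizers that the algorithms return are assumed to exist. Permutation invariance of the environment motivates the classes $\cF$ and $\cM$, but the proofs do not need it.

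\section{Provable Efficiency of the Transformer}

\subsection{Separation of Self-Attention from Deep Sets}

A deep set of width $W\ge1$ is a function $\psi(\sum_{i}\phi(X_{i,:}))$, where $\phi$ and $\psi$ are ReLU networks with one hidden layer each, and all hidden and intermediate dimensions are at most $W$.

\begin{theorem}\label{thm:approx}
Let $N\ge2$ and $\xi>0$. Suppose that for every $w\in[0,1]^d$, some deep set of width $W$ approximates $\mathbf 1^\top\SM(XX^\top)Xw$ within $\xi$ on $[0,1]^{N\times d}$. Then $W\ge\frac1{12}(N/\xi)^{1/4}$.
\end{theorem}

The statement in \cite{Z} is that $W=\Omega(\exp(cd)\xi^{-1/4})$ for sufficiently large $N$. It follows as soon as $N\ge\exp(4cd)$. Our proof uses only that the target is an unnormalized sum over the agents, so its curvature grows with $N$. The later sections do not depend on this theorem.

\subsection{Channel Number-independent Covering and Concentration}

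The next result is the only perturbation estimate for the network that we need.

\begin{proposition}\label{prop:cells}
For every $\rho\in(0,1]$, the parameter set can be split into at most $(K/\rho)^D$ cells such that, for $\theta,\theta'$ in the same cell, every $N$ and every $X\in\R^{N\times d}$,
\[
\|F_\theta(X)-F_{\theta'}(X)\|_{\max}\le\rho\qquad\text{and}\qquad |f_\theta(X)-f_{\theta'}(X)|\le B_w\rho .
\]
\end{proposition}

Such a splitting gives uniform concentration.

\begin{lemma}\label{lem:conc}
Let $\mathcal H$ be a class of functions of one data point with $|\ell|\le c$ and $\E\ell^2\le c\,\E\ell$ for all $\ell\in\mathcal H$. Suppose that $\mathcal H$ is a union of at most $M$ sets of diameter at most $\tau$. With probability at least $1-\delta$, all $\ell\in\mathcal H$ satisfy
\[
|\E_n\ell-\E\ell|\le\frac12\E\ell+\frac{2c}{n}\log\frac{2M}\delta+3\tau .
\]
\end{lemma}

Both results are proved in Appendix~\ref{app:supp}.

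\section{Offline MARL with Set Transformers}

Both algorithms assign each policy a set of candidate action-value functions and maximize the smallest candidate value. The following lemma, proved in Appendix~\ref{app:supp}, applies to any such rule.

\begin{lemma}\label{lem:pess}
For each $\pi\in\Pi$, let $\cC(\pi)$ be a nonempty set of functions bounded by $V$ in absolute value. If $\hat\pi$ maximizes $\inf_{f\in\cC(\pi)}f(S_0,\pi)$ over $\Pi$, then
\[
(1-\gamma)\big(J(\pi^*)-J(\hat\pi)\big)\le
\inf_{f\in\cC(\hat\pi)}\|f-\cT^{\hat\pi}f\|_{d^{\hat\pi}}
+\sup_{f\in\cC(\pi^*)}\|f-\cT^{\pi^*}f\|_{d^{\pi^*}} .
\]
\end{lemma}

\subsection{Pessimistic Model-Free Learning}

\subsubsection{Algorithm}
Let $\cL(f,g,\pi)=\E_n[(f(X)-r(X)-\gamma g(S',\pi))^2]$. The empirical Bellman error is $\cE(f,\pi)=\cL(f,f,\pi)-\inf_{g\in\cF}\cL(g,f,\pi)$, and the algorithm returns
\begin{equation}\label{alg:mf}
\hat\pi\in\arg\max_{\pi\in\Pi}\ \inf_{f\in\cF(\pi,\varepsilon)}f(S_0,\pi),
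\qquad \cF(\pi,\varepsilon)=\{f\in\cF:\cE(f,\pi)\le\varepsilon\}.
\end{equation}

\subsubsection{Bound on the Suboptimality Gap}
Call $\nu$ and the measures $d^\pi$, $\pi\in\Pi$, \emph{admissible}.

\begin{assumption}\label{as:mf1}
For every $\pi\in\Pi$,
\[
\inf_{f\in\cF}\ \sup_{\mu\text{ admissible}}\|f-\cT^\pi f\|_\mu^2\le\varepsilon_\cF
\qquad\text{and}\qquad
\sup_{f\in\cF}\ \inf_{g\in\cF}\|g-\cT^\pi f\|_\nu^2\le\varepsilon_{\cF,\cF}.
\]
\end{assumption}

\begin{assumption}\label{as:mf2}
There is a finite $C_\cF\ge0$ with $\|f-\cT^{\pi^*}f\|_{d^{\pi^*}}^2\le C_\cF\|f-\cT^{\pi^*}f\|_\nu^2$ for all $f\in\cF$.
\end{assumption}

The generalization bound comes first and needs neither assumption. Define
\begin{align*}
e_0&=32V^2\Big[2D\log\Big(1+\frac{2md\bar Bn}{V}\Big)+\log\frac{2\cN_\Pi}{\delta}+6\Big]\\
&=O\Big(V^2\Big[mL^2d^2\log\frac{mdL\bar Bn}{V}+\log\frac{\cN_\Pi}\delta\Big]\Big).
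\end{align*}

\begin{theorem}\label{thm:gen}
With probability at least $1-\delta$, all $f,g\in\cF$ and $\pi\in\Pi$ satisfy
\[
\Big|\cL(f,g,\pi)-\cL(\cT^\pi g,g,\pi)-\|f-\cT^\pi g\|_\nu^2\Big|\le\frac12\|f-\cT^\pi g\|_\nu^2+\frac{e_0}n .
\]
\end{theorem}

\begin{theorem}\label{thm:mf}
Let Assumptions~\ref{as:mf1} and~\ref{as:mf2} hold. Take any $e>e_0$, and put $\varepsilon=\frac32\varepsilon_\cF+2e/n$ and $\tilde\varepsilon=\varepsilon_\cF+\varepsilon_{\cF,\cF}$. With probability at least $1-\delta$, the policy in \eqref{alg:mf} satisfies
\[
J(\pi^*)-J(\hat\pi)\le\frac{\sqrt{\varepsilon_\cF}+\sqrt{C_\cF\,(3\tilde\varepsilon+8e/n)}}{1-\gamma}.
\]
\end{theorem}

In \cite{Z}, $e/n$ is the additive term of the generalization bound, so $e$ has the order displayed above for $e_0$. With that choice and $C_\cF\ge1$ we obtain their bound,
\begin{equation}\label{eq:printed}
O\Bigg(\frac{\sqrt{C_\cF\tilde\varepsilon}}{1-\gamma}+\frac{V\sqrt{C_\cF}}{(1-\gamma)\sqrt n}
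\sqrt{mL^2d^2\log\frac{mdL\bar Bn}{V}+\log\frac{2\cN_\Pi}{\delta}}\Bigg).
\end{equation}

The two conventions mentioned in the introduction are these. First, $\nu$ counts as admissible. It does so in \cite{Xie}, and Appendix L.1 of \cite{Z} uses this, although their printed assumption lists only the measures $d^\pi$. Second, \eqref{eq:printed} absorbs $\sqrt{\varepsilon_\cF}$ by treating $C_\cF$ as at least $1$, as does the last step of their Appendix G. Theorem~\ref{thm:mf} itself holds for every $C_\cF$.

\subsection{Pessimistic Model-based Learning}

\subsubsection{Algorithm}
For $F\in\cM$, let $P_F(\cdot|X)$ be the law of $F(X)$ plus independent $\cN(0,\sigma^2)$ noise in each entry. Write $h_{F,F'}(X)=\TV(P_F(\cdot|X),P_{F'}(\cdot|X))$. The MLE $\hat F$ minimizes $\E_n\|S'-F(X)\|_{\mathrm F}^2$ over $\cM$, and the algorithm returns
\begin{equation}\label{alg:mb}
\hat\pi\in\arg\max_{\pi\in\Pi}\ \inf_{F\in\cM(\zeta)}Q^\pi_{P_F}(S_0,\pi),
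\qquad \cM(\zeta)=\{F\in\cM:\E_n h_{F,\hat F}^2\le\zeta\}.
\end{equation}

\begin{assumption}\label{as:mb1}
$P^*=P_{F^*}$ for some $F^*\in\cM$.
\end{assumption}

\begin{assumption}\label{as:mb2}
There is a finite $C_\cM\ge0$ with $\|h_{F,F^*}\|^2_{d^{\pi^*}}\le C_\cM\|h_{F,F^*}\|_\nu^2$ for all $F\in\cM$.
\end{assumption}

\subsubsection{Analysis of the Maximum Likelihood Estimate}
Define
\[
\Lambda=D\log\frac{KnNd}{\min\{1,\sigma\}}+\log\frac4\delta .
\]
The constants in \cite{Z} depend on $\sigma$. With $\sigma$ fixed, $\Lambda=O\big(mL^2d^2\log(NLmd\tilde Bn)+\log(1/\delta)\big)$, which is their complexity term.

\begin{proposition}\label{prop:mle}
Let Assumption~\ref{as:mb1} hold and let $\zeta\ge8\Lambda/n$. With probability at least $1-\delta$, we have $F^*\in\cM(\zeta)$, and $\|h_{F,F^*}\|_\nu^2\le9\zeta$ for every $F\in\cM(\zeta)$.
\end{proposition}

Taking $F=\hat F$ and $\zeta=8\Lambda/n$ also recovers their convergence rate for the MLE.

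\subsubsection{Bound on the Suboptimality Gap}

\begin{theorem}\label{thm:mb}
Let Assumptions~\ref{as:mb1} and~\ref{as:mb2} hold and let $\zeta\ge8\Lambda/n$. With probability at least $1-\delta$, the policy in \eqref{alg:mb} satisfies
\[
J(\pi^*)-J(\hat\pi)\le\frac{6V\sqrt{C_\cM\,\zeta}}{1-\gamma}.
\]
\end{theorem}

In \cite{Z}, $n\zeta$ is a sufficiently large constant times the complexity term above. For this choice, Theorem~\ref{thm:mb} gives their bound with $(1-\gamma)^{-1}$ in place of $(1-\gamma)^{-2}$.

\section{Concluding Remarks}
The suboptimality bounds rest on two properties of the set transformer: its number of weights does not depend on $N$, and neither does its entrywise sensitivity to them. A value function is one number and must be resolved to accuracy $V/n$. The dynamics on the sample consist of up to $nNd$ numbers, each resolved to accuracy $\sigma/(nNd)$, and this is the only source of $\log N$. We have not optimized constants, and we have not treated the multi-head and non-i.i.d.\ extensions in Appendix N of \cite{Z}.

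\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proof of Theorem~\ref{thm:approx}}
\begin{proof}
Let $w$ be the first coordinate vector and let $j=\lfloor N/2\rfloor\ge N/3$. For $t\in[\frac12,1]$, give $X$ exactly $j$ rows equal to $tw^\top$ and make the other rows zero. On this segment the target is
\[
g(t)=\frac{j(N-j)}N\,t+j\,t\,s(t^2+\beta),\qquad
s(x)=\frac1{1+\exp(-x)},\quad \beta=\log\frac j{N-j}\in[-\log2,0].
\]
We have $|s''|\le s'$ everywhere and $s'\ge\frac16$ on $[-1,1]$. Hence $g''=j(6ts'+4t^3s'')\ge2jts'\ge N/18$, where the derivatives of $s$ are evaluated at $t^2+\beta$.

On the same segment, $\sum_i\phi(X_{i,:})=j\phi(tw)+(N-j)\phi(0)$ has at most $W+1$ affine pieces. The network $\psi$ cuts each of them into at most $W+1$ pieces. The deep set is therefore affine on some interval $[t-h,t+h]\subseteq[\frac12,1]$ with $h\ge1/(4(W+1)^2)$. Its second difference vanishes there, so
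\[
4\xi\ge g(t-h)-2g(t)+g(t+h)\ge\frac{Nh^2}{18}\ge\frac N{288(W+1)^4}.
\]
Thus $2W\ge W+1\ge\frac16(N/\xi)^{1/4}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mf}}
\begin{proof}
\textbf{Step 1: Compare the empirical and population Bellman errors.}
Work on the event of Theorem~\ref{thm:gen}. Fix $f$ and $\pi$, and put $\Delta(g)=\cL(g,f,\pi)-\cL(\cT^\pi f,f,\pi)$, so that $\cE(f,\pi)=\Delta(f)-\inf_{g\in\cF}\Delta(g)$. By that theorem and Assumption~\ref{as:mf1}, the infimum lies between $-e_0/n$ and $\frac32\varepsilon_{\cF,\cF}+e_0/n$. Applying the theorem to $\Delta(f)$ as well gives
\begin{equation}\label{eq:sandwich}
\frac12\|f-\cT^\pi f\|_\nu^2-\frac32\varepsilon_{\cF,\cF}-\frac{2e_0}n
\le\cE(f,\pi)\le\frac32\|f-\cT^\pi f\|_\nu^2+\frac{2e_0}n .
\end{equation}

\textbf{Step 2: Apply Lemma~\ref{lem:pess} with $\cC(\pi)=\cF(\pi,\varepsilon)$.}
For each $\pi$ and $\eta>0$, Assumption~\ref{as:mf1} provides an $f$ with $\|f-\cT^\pi f\|^2_\mu\le\varepsilon_\cF+\eta$ for both $\mu=\nu$ and $\mu=d^\pi$. Since $e>e_0$, the upper bound in \eqref{eq:sandwich} puts this $f$ in $\cC(\pi)$ when $\eta$ is small. So the sets are nonempty, and the first term in the lemma is at most $\sqrt{\varepsilon_\cF}$.

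By the lower bound in \eqref{eq:sandwich}, every $f\in\cC(\pi^*)$ satisfies
\[
\|f-\cT^{\pi^*}f\|_\nu^2\le2\varepsilon+3\varepsilon_{\cF,\cF}+4e_0/n\le3\tilde\varepsilon+8e/n .
\]
By Assumption~\ref{as:mf2}, the second term is at most $\sqrt{C_\cF(3\tilde\varepsilon+8e/n)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mb}}
\begin{proof}
Work on the event of Proposition~\ref{prop:mle}, and apply Lemma~\ref{lem:pess} with $\cC(\pi)=\{Q^\pi_{P_F}:F\in\cM(\zeta)\}$. For $f=Q^\pi_{P_F}$, the Bellman equation under $P_F$ gives
\[
|f-\cT^\pi f|(X)=\gamma\,\big|\E_{P_F(\cdot|X)}f(S',\pi)-\E_{P^*(\cdot|X)}f(S',\pi)\big|\le2V\,h_{F,F^*}(X).
\]
The first term in the lemma vanishes because $F^*\in\cM(\zeta)$. By Assumption~\ref{as:mb2}, the second is at most $2V\sqrt{9C_\cM\zeta}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gen}}
\begin{proof}
\textbf{Step 1: Verify the moment condition of Lemma~\ref{lem:conc}.}
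Given $(f,g,\pi)$, put $y=r(X)+\gamma g(S',\pi)$ and $\bar y=\E[y|X]=\cT^\pi g(X)$. Let
\[
\ell=(f-y)^2-(\bar y-y)^2=(f-\bar y)(f+\bar y-2y).
\]
Then $\E_n\ell=\cL(f,g,\pi)-\cL(\cT^\pi g,g,\pi)$, and conditioning on $X$ gives $\E\ell=\|f-\bar y\|_\nu^2$. Since $f,y,\bar y\in[-V,V]$, we have $|\ell|\le4V^2$ and $\E\ell^2\le16V^2\,\E\ell$. We take $c=16V^2$.

\textbf{Step 2: Split the class.}
The class $\cF$ is a union of at most $M_0=(1+2md\bar Bn/V)^D$ sets of diameter at most $2V/n$. If $B_w\ge V/n$, this is Proposition~\ref{prop:cells} with $\rho=V/(nB_w)$. Otherwise one set suffices, since $|f|\le B_w$ by H\"older's inequality. The class $\Pi$ is a union of $\cN_\Pi$ sets of $d_\infty$-diameter at most $2/n$.

When each of $f$, $g$ and $\pi$ stays in one such set, $f$ moves by at most $2V/n$, while $y$ and $\bar y$ move by at most $4V/n$. Squaring is $4V$-Lipschitz on $[-2V,2V]$, so $\ell$ moves by at most $\tau=4V(6V+8V)/n=56V^2/n$. Lemma~\ref{lem:conc} with $M=M_0^2\cN_\Pi$ gives the claim.
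\end{proof}

\section{Proof of Proposition~\ref{prop:mle}}
\begin{proof}
Use the cells of Proposition~\ref{prop:cells} with $\rho=\min\{1,\sigma\}/(nNd)$, and fix a representative of each. There are at most $M=(K/\rho)^D$ cells. Note that $M\ge2nNd$ and $\Lambda=\log(4M/\delta)\ge2$. Two Gaussians with covariance $\sigma^2I$ and means at distance $x$ have total variation $\Pr(|\cN(0,1)|\le x/(2\sigma))$. Hence
\begin{equation}\label{eq:tv}
h_{F,F'}(X)\le\|F(X)-F'(X)\|_{\mathrm F}/(2\sigma).
\end{equation}

\textbf{Step 1: Show that $F^*\in\cM(\zeta)$.}
Condition on $X_1,\dots,X_n$. Stack the matrices $(F-F^*)(X_i)/\sigma$ into a vector $u(F)\in\R^k$, where $k\le nNd$. Stack $(S_i'-F^*(X_i))/\sigma$ into a standard Gaussian vector $z\in\R^k$. The vector $\hat u=u(\hat F)$ is at least as close to $z$ as $u(F^*)=0$ is, so $\|\hat u\|_2^2\le2\langle z,\hat u\rangle$.

Let $t=\sqrt{2\Lambda}$. For a fixed vector $v$, the Gaussian tail bound gives $\Pr(\langle z,v\rangle>t\|v\|_2)\le\exp(-\Lambda)$. Apply this to $u(F)$ for each representative $F$, and to the $2k$ signed coordinate vectors. With probability at least $1-2M\exp(-\Lambda)=1-\delta/2$, none of these events occurs, and in particular $\|z\|_\infty\le t$.

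Now let $v=u(F)$ for the representative $F$ of the cell of $\hat F$. Then $\|\hat u-v\|_2\le\|\hat u-v\|_1\le k\rho/\sigma\le1$, so
\[
\|\hat u\|_2^2\le2\langle z,v\rangle+2\langle z,\hat u-v\rangle\le2t\|v\|_2+2t\le2t(\|\hat u\|_2+2).
\]
It follows that $\|\hat u\|_2\le\max\{2,4t\}=4t$. By \eqref{eq:tv}, $\E_nh^2_{F^*,\hat F}\le\|\hat u\|_2^2/(4n)\le8\Lambda/n\le\zeta$.

\textbf{Step 2: Pass to the population.}
The functions $h^2_{F,F^*}$ take values in $[0,1]$. By the triangle inequality and \eqref{eq:tv}, they move by at most $\sqrt{Nd}\,\rho/\sigma\le1/n$ within a cell. Apply Lemma~\ref{lem:conc} with $c=1$, $\tau=1/n$ and failure probability $\delta/2$. For all $F\in\cM$ it gives
\[
\|h_{F,F^*}\|_\nu^2\le2\,\E_nh^2_{F,F^*}+(4\Lambda+6)/n\le2\,\E_nh_{F,F^*}^2+\zeta .
\]
For $F\in\cM(\zeta)$, Step 1 and the triangle inequality through $\hat F$ give $\E_nh^2_{F,F^*}\le4\zeta$. A union bound over the two steps completes the proof.
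\end{proof}

\section{Proofs of Supporting Results}\label{app:supp}

\subsection{Proof of Proposition~\ref{prop:cells}}
\begin{proof}
Write $B=\tilde B$, so that $K=2mdB\ge2$. Every layer has input entries in $[-1,1]$ and weight entries in $[-B,B]$.

\textbf{Step 1: Perturb one layer.}
Move each input entry and each weight entry by at most $\eta$, within these ranges. Changing one factor of each product at a time shows the following.
\begin{itemize}
\item The entries of $GW_V$ and the numbers $G_{i,:}b_{kj}$ are bounded by $dB\le K/2$ and move by at most $2dB\eta\le K\eta$.
\item The entries of $\rff(G)$ therefore move by at most $3mdB^2\eta\le K^2\eta$.
\item The scores, which are the entries of $GW_{QK}G^\top$, move by at most $3d^2B\eta\le K^2\eta$.
\end{itemize}
If a row of scores moves by at most $t$, its softmax changes from $\alpha$ to some $\alpha'$ with $\alpha_j'\ge\exp(-2t)\alpha_j\ge(1-2t)\alpha_j$. Hence, whatever the length $N$ of the row,
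\[
\|\alpha-\alpha'\|_1=2\sum_j(\alpha_j-\alpha'_j)_+\le4t .
\]
An attention output $\sum_j\alpha_j(GW_V)_{jk}$ thus moves by at most $K\eta+4K^2\eta\cdot K/2$. So each entry of $\Phi_l(G)$ moves by at most $(K+2K^3+K^2)\eta\le3K^3\eta$. Normalization costs a factor $2d\le K$. With or without it, the output of the layer moves by at most $K^6\eta$.

\textbf{Step 2: Put a grid on the weights.}
Move all layer weights and all entries of $w/B_w$ by at most $\eta=\rho K^{-7L}$. By induction on the layers, the entries of $G^L$ and $F_\theta(X)$ move by at most $K^{6L}\eta\le\rho$. Averaging and clipping do not increase errors, so $f_\theta(X)$ moves by at most $dB_w(K^{6L}+1)\eta\le B_w\rho$.

There are $L(2d^2+md+md^2)+d\le5mLd^2$ such coordinates, each in $[-B,B]$. Cut this range into $\lceil2B/\eta\rceil\le(K/\rho)^{9L}$ intervals of length at most $\eta$. The cells are the nonempty intersections of the resulting boxes with the parameter set.
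\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}
\begin{proof}
Fix $\ell$ and a sign. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$,
\[
\E\exp\Big(\pm\frac{\ell}{2c}\Big)\le1\pm\frac{\E\ell}{2c}+\frac{\E\ell}{4c}\le\exp\Big(\frac{\pm\E\ell+\frac12\E\ell}{2c}\Big).
\]
By independence, $Z=\pm(\E_n\ell-\E\ell)-\frac12\E\ell$ satisfies $\E\exp(nZ/(2c))\le1$. Markov's inequality gives $Z\le\frac{2c}n\log\frac{2M}\delta$ except with probability at most $\delta/(2M)$. Take a union bound over both signs and one member of each set. Within a set, $Z$ moves by at most $\frac52\tau$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pess}}
\begin{proof}
Along a trajectory of $\pi$, the series $\sum_t\gamma^t(f(X_t)-\gamma f(X_{t+1}))$ telescopes to $f(X_0)$. Subtracting the discounted rewards and taking expectations gives
\[
(1-\gamma)\,|f(S_0,\pi)-J(\pi)|=\big|\E_{d^\pi}[f-\cT^\pi f]\big|\le\|f-\cT^\pi f\|_{d^\pi}.
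\]
Let $\hat J(\pi)=\inf_{f\in\cC(\pi)}f(S_0,\pi)$. Since $\hat J(\pi^*)\le\hat J(\hat\pi)$,
\[
J(\pi^*)-J(\hat\pi)\le\big[\hat J(\hat\pi)-J(\hat\pi)\big]+\big[J(\pi^*)-\hat J(\pi^*)\big].
\]
Apply the first display to each bracket.
\end{proof}

\section{Necessity of the Two Conventions}\label{app:ex}

No proof above depends on this appendix. Take one agent, the single state $0$, and actions $a\in\{-1,0,1,2\}$, so that $X=(0,a)$. Let $\gamma=R_{\max}=\frac12$, $L=1$ and $m=2$, and set all five weight bounds to $2$. Write $f(a)$ for $f(X)$.

Every $f\in\cF$ has $f(0)=0$, because there are no biases, and $f(1)=f(2)$, because the input is normalized. Every pair $(f(-1),f(1))=(c_-,c_+)\in[-1,1]^2$ occurs: take $W_V=0$, $w=(1,0)^\top$ and $\rff(x)=(c_+\relu(x_2)+c_-\relu(-x_2),0)$.

Let $\pi_a$ always play $a$. Then $J(\pi_a)=2r(a)$ and $\cT^{\pi_a}f=r+f(a)/2$. In both examples, $\cF$ matches every $\cT^\pi f$ on the support of $\nu$. Hence $\varepsilon_{\cF,\cF}=0$ and $\cE(f,\pi)=\E_n(f-\cT^\pi f)^2$.

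\medskip\noindent\textbf{The distribution $\nu$ must be admissible.}
Let $\Pi=\{\pi_{-1},\pi_1\}$ and $(r(-1),r(1),r(2))=(0,-\frac12,\frac12)$, and let $\nu$ be uniform on $\{-1,2\}$. Then $C_\cF=2$. If $\nu$ is not admissible, we may take $\varepsilon_\cF=0$, and \eqref{eq:printed} tends to $0$ as $n\to\infty$. In that limit, the region of $\pi_{-1}$ forces $f(-1)\to0$, and the region of $\pi_1$ forces $f(1)=f(2)\to1$. Both regions are nonempty. With probability tending to one, the algorithm returns $\pi_1$, whose gap is $1$.

\medskip\noindent\textbf{The form \eqref{eq:printed} needs $C_\cF$ bounded away from zero.}
Let $\Pi=\{\pi_0,\pi_1\}$ and $(r(0),r(1),r(2))=(0,-\frac14,\frac12)$, and let $\nu$ be the point mass at $2$. Assumption~\ref{as:mf2} holds with $C_\cF=0$, so \eqref{eq:printed} vanishes. Assumption~\ref{as:mf1} holds with $\varepsilon_\cF=\frac9{64}$, by taking $f(1)=\frac18$ for $\pi_0$ and $f(1)=\frac14$ for $\pi_1$. For large $n$ we have $\varepsilon<\frac14$, so the pessimistic value of $\pi_1$ is $1-2\sqrt\varepsilon>0$, while that of $\pi_0$ is $0$. The algorithm returns $\pi_1$, whose gap is $\frac12$.

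\end{document}
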